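# How Slowly Must Experts Change in a Markov Decision Process?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that keeps revising its policy lags behind the stationary distribution of that policy. We determine the worst-case lag in a finite MDP whose stationary policies all contract with mixing time $\tau$ and have value functions of span at most $H\le\tau$. If action probabilities move by $\varepsilon$ per step in $\ell_1$, the long-run lag is of order $\varepsilon H\tau$. If their *logarithms* move by $\varepsilon$, it is of order $\varepsilon H\sqrt\tau$ for $\tau\le H^3$, and only $\varepsilon H^{5/2}\log(e\tau/H^3)$ beyond that. These bounds do not depend on the number of states. Capped at one, they are tight up to constant factors whenever $H$ exceeds an absolute constant. It follows that, with known dynamics and fully observed adversarial rewards, tuned multiplicative weights at every state has regret $O(H^{7/4}\sqrt{T\log|A|\log(e\tau)}+\tau)$. In contrast, projected gradient ascent at every state has worst-case regret $\Omega(\sqrt{\tau T})$ for large $T$ and every constant step size, even when $H=1$.

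## 1 Introduction

An online learner has to revise its decisions, while a Markov chain needs time to settle. Even-Dar, Kakade and Mansour [2004] reconcile the two by placing an experts algorithm at each state of an MDP and requiring it to change slowly. Their analysis shows that if the policy moves by $\varepsilon$ per step in $\ell_1$, the state distribution stays within $O(\varepsilon\tau^2)$ of the current stationary distribution. This lag is the leading term of their regret bound.

They remark that multiplicative weights has a stronger property: the logarithms of its probabilities change slowly. Their proof keeps only the $\ell_1$ consequence. We ask what is lost in that step. The answer is that almost all of the dependence on the mixing time can come from it.

Two time scales need to be separated. Consider a bus on a circular route. A poor decision costs at most about one lap's worth of reward, so the span $H$ of the value functions is about one lap. Yet a bus that is ahead of its timetable may stay ahead for many laps, so $\tau$ can be far larger than $H$. A policy that oscillates in step with the timetable can push the bus in the same direction on every lap. Under the $\ell_1$ condition these pushes add up for $\tau$ steps. Under the logarithmic condition the policy can only tilt randomness that is already present, and that randomness also erases earlier pushes.

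Closest to our question are adiabatic theorems for Markov chains [Kovchegov, 2010, Walton, 2020], which bound the lag through mixing times or contraction coefficients. O'Cinneide [1993] showed that a stationary distribution is stable under entrywise relative perturbations, however slowly the chain mixes. His bound concerns a single perturbation and is linear in the number of states. Saloff-Coste and Zúñiga [2009] study the stability of time-inhomogeneous chains. Our main lemma bounds the total movement of an approximate martingale. It is in the spirit of results on averaging systems with finitely many agents [Sonin, 2008, Chazelle, 2011], with $H$ taking the place of the number of agents. Measuring an MDP by spans of value functions is well established when rewards are fixed [Bartlett and Tewari, 2009, Zurek and Chen, 2026].

For adversarial rewards, the best published state-independent bound we know is $O(\tau^{3/2}\sqrt{T\log|A|})$, due to Neu et al. [2014]. Methods based on occupancy measures achieve $\sqrt{\tau T}$ up to logarithmic factors that involve the number of states [Dick et al., 2014, Cardoso et al., 2019, Zhao et al., 2022]. In all of these, a power of $\tau$ multiplies $\sqrt T$. Chandrasekaran and Tewari [2021] replace mixing by communication assumptions, at a polynomial cost in the number of states.

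We find the order of the lag under both conditions. For the algorithm of Even-Dar et al. with tuned multiplicative weights, this replaces the factor $\tau^{3/2}$ by
$$\min\{H\tau^{1/4},\ H^{7/4}\sqrt{\log(e\tau)}\}\le\tau^{5/4}.$$
We then show that no such logarithmic dependence on $\tau$ holds for projected gradient ascent, which meets only the $\ell_1$ condition. Our lower bounds on the lag range over all slowly changing policy sequences. We do not claim that the regret bound for multiplicative weights is optimal.

## 2 The Setting

The MDP has finite state and action sets $S$ and $A$, with $|A|\ge2$, known transition probabilities $P_{sa}$, and initial distribution $\mu_0$. Reward functions $r_t:S\times A\to[0,1]$ are fixed in advance. At time $t=0,1,\dots$ the agent acts according to a randomized policy $\pi_t$ determined by $r_0,\dots,r_{t-1}$, and then observes all of $r_t$. Its *regret* $R_T$ is the expected total reward of the best stationary policy over $T$ steps, minus its own.

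A stationary policy $\pi$ has transition matrix $P^\pi$ and stationary distribution $d_\pi$. Distributions are row vectors and functions are column vectors. We write $P_t=P^{\pi_t}$, $d_t=d_{\pi_t}$ and $\mu_{t+1}=\mu_tP_t$. The *lag* at time $t$ is
$$L_t=\|\mu_t-d_t\|_1 .$$
The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 3 Tracking a Slowly Changing Policy

### 3.1 Preliminaries

The first assumption is that of Even-Dar et al. The second names the other time scale.

**Assumption 1 (Mixing)** *There is a $\tau\ge1$ such that $\|(d-d')P^\pi\|_1\le e^{-1/\tau}\|d-d'\|_1$ for all stationary policies $\pi$ and distributions $d,d'$.*

**Assumption 2 (Horizon)** *There is an integer $H\ge1$ such that, for every stationary $\pi$ and every $g:S\to[0,1]$, the equation $v-P^\pi v=g-d_\pi g$ has a solution with $\max v-\min v\le H$.*

Assumption 2 makes $d_\pi$ unique but allows periodic chains. It holds if some state is reached from everywhere in expected time at most $H$ under every stationary policy: let $v$ be the expected sum of $g-d_\pi g$ before that state is reached.

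Assumption 1 implies Assumption 2 with $H\le3\tau$, by taking $v=\sum_{t\ge0}((P^\pi)^tg-d_\pi g)$. Since $\tau$ may be enlarged, we take $H\le\tau$ whenever both are assumed.

Call stochastic matrices $P,P'$ *$\gamma$-close* if $e^{-\gamma}P\le P'\le e^\gamma P$ entrywise. The next lemma collects three standard estimates.

**Lemma 3** *Let $\gamma\le1$, let $\mu$ be a distribution, and suppose Assumption 2 holds.*

*(a) If $P_i'$ is $\gamma$-close to $P_i''$ for each $i$, then $\|\mu P'_1\cdots P'_n-\mu P''_1\cdots P''_n\|_1\le3\gamma\sqrt n$.*

*(b) If every $P'_i$ is $\gamma$-close to $P^\pi$, then*
$$\Big\|\frac1n\sum_{j=0}^{n-1}\mu P'_1\cdots P'_j-d_\pi\Big\|_1\le\frac{2H}n\|\mu-d_\pi\|_1+3\gamma\sqrt n .$$

*(c) If $P^{\pi'}$ is $\gamma$-close to $P^\pi$, then $\|d_{\pi'}-d_\pi\|_1\le12\gamma\sqrt H$.*

**Proof.** (a) Corresponding rows have $\chi^2$ divergence, and hence relative entropy, at most $(e^\gamma-1)^2\le4\gamma^2$. Apply the chain rule and Pinsker's inequality.

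(b) By (a), replacing each $P'_i$ by $P=P^\pi$ costs at most $3\gamma\sqrt n$. For $g:S\to[0,1]$, the function $\frac1n\sum_{j<n}P^jg-d_\pi g=(v-P^nv)/n$ has absolute value at most $H/n$. Integrate it against $\mu-d_\pi$ and maximize over $g$.

(c) Use (b) with $\mu=d_{\pi'}$, $P_i'=P^{\pi'}$ and $n=4H$. □

### 3.2 The Main Results

**Definition 4 (Slow Change)** *A policy sequence is* additively $\varepsilon$-slow *if $\|\pi_{t+1}(\cdot|s)-\pi_t(\cdot|s)\|_1\le\varepsilon$ for all $s,t$. It is* multiplicatively $\varepsilon$-slow *if $e^{-\varepsilon}\pi_t(a|s)\le\pi_{t+1}(a|s)\le e^\varepsilon\pi_t(a|s)$ for all $s,a,t$.*

In the second case $P_t$ and $P_u$ are $\varepsilon|t-u|$-close. For $x\ge H$ define
$$\Phi(x)=\begin{cases}\sqrt x,&x\le H^3,\\ H^{3/2}\log(ex/H^3),&x>H^3.\end{cases}$$
This function is increasing, with $\Phi(x)\ge\sqrt H$ and $\Phi(2x)\le2\Phi(x)$.

**Theorem 5** *Under Assumptions 1 and 2, for every $t$,*
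$$L_t\le2e^{-t/\tau}+\begin{cases}2\varepsilon H\tau&\text{if the policies are additively $\varepsilon$-slow,}\\ C\varepsilon H\,\Phi(\tau)&\text{if they are multiplicatively $\varepsilon$-slow.}\end{cases}$$

The additive bound is routine, and the multiplicative bound is our main result. Section 4 shows that both are tight.

For a reward function $r$, let $\eta_r(\pi)$ be the average reward of $\pi$. Let $Q_{\pi,r}(s,a)=r(s,a)-\eta_r(\pi)+P_{sa}v$, where $v$ is the solution in Assumption 2 for $g(s)=\sum_a\pi(a|s)r(s,a)$. *Per-state multiplicative weights* starts from the uniform policy and sets
$$\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp\big(\beta\,Q_{\pi_t,r_t}(s,a)\big).$$

**Theorem 6** *Under Assumptions 1 and 2, per-state multiplicative weights with $\beta=\sqrt{\log|A|/(H^2\Phi(\tau)T)}$ satisfies, for every reward sequence,*
$$R_T\le CH\sqrt{\Phi(\tau)\,T\log|A|}+C\tau .$$

### 3.3 The Analysis

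We first treat a chain that starts in equilibrium, where no mixing is needed. Mixing is then used to forget the distant past.

**A Stationary Start:** Without mixing, the bound on the lag grows only logarithmically with time.

**Theorem 7** *Suppose only Assumption 2. If the policies are multiplicatively $\varepsilon$-slow and $\mu_0=d_0$, then $L_n\le C\varepsilon H\Phi(T)$ for all $T\ge H$ and $0\le n\le T$.*

Put $B=64H$ and $\gamma=2B\varepsilon$. We may assume $3\gamma\sqrt{2B}\le1/16$, since otherwise $\varepsilon H^{3/2}\ge c$ and the theorem is trivial. For $t<0$ set $\pi_t=\pi_0$ and $\mu_t=d_0$.

The proof compares $\mu_t$ with its own moving average. Define
$$\nu_t=\frac1{2B}\sum_{j=0}^{2B-1}\mu_{t-j},\qquad \tilde P_t(x,y)=\frac{\sum_{j=0}^{2B-1}\mu_{t-j}(x)P_{t-j}(x,y)}{2B\,\nu_t(x)},$$
with $\tilde P_t(x,\cdot)=P_t(x,\cdot)$ if $\nu_t(x)=0$. Then $\nu_0=\mu_0$, $\nu_t\tilde P_t=\nu_{t+1}$, and $\tilde P_t$ is $\gamma$-close to $P_t$. Let $(X_t)_{t\ge-B}$ be the Markov chain with marginals $\nu_t$ and transitions $\tilde P_t$.

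The following lemma is our substitute for a bound on the number of states.

**Lemma 8** *For every $u\ge-B$ and every state $x$ there is a measure $\sigma_{u,x}$ of mass at least $1/2$ such that*
$$\sigma_{u,x}\le(\tilde P_u\cdots\tilde P_{u+B-1})(x,\cdot)\qquad\text{and}\qquad\sigma_{u,x}\le4B\,\nu_{u+B}.$$

**Proof.** For $0\le j<B$ let $k_j=(\tilde P_u\cdots\tilde P_{u+j-1})(x,\cdot)$. Put $\bar k=\frac1B\sum_{j<B}k_j$ and $\bar\mu=\frac1B\sum_{j<B}\mu_{u-j}$. All the transition matrices in these two averages are $\gamma$-close to $P_u$. By Lemma 3(b), both averages are within $4H/B+1/16=1/8$ of $d_u$ in $\ell_1$.

Let $G=\{y:\bar k(y)\le2\bar\mu(y)\}$. Then $\bar k(G^c)\le2(\bar k-\bar\mu)(G^c)\le1/4$. Also $\nu_{u+j}\ge\bar\mu/2$ for $0\le j<B$, so on $G$
$$k_j\le B\bar k\le2B\bar\mu\le4B\nu_{u+j}.$$
Restrict $k_j$ to $G$, advance it from time $u+j$ to time $u+B$ with the matrices $\tilde P$, and average over $j$. The resulting measure has mass $\bar k(G)$ and satisfies both inequalities. □

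Fix $1\le n\le T$ and $g:S\to[0,1]$. For $-B\le t\le n$ put
$$h_t=P_t\cdots P_{n-1}g,\qquad Z_t=h_t(X_t)\in[0,1].$$
Write $\Lambda(u,w)=\sum_{u\le t<w}\mathbb E|Z_{t+1}-Z_t|$ and $\Lambda=\Lambda(0,n)$.

Under the transitions $P_t$, the process $Z$ would be a martingale. Since $|\tilde P_t-P_t|\le2\gamma\tilde P_t$ entrywise, its actual drift is a small fraction of its movement:
$$\big|\mathbb E[Z_{t+1}-Z_t\mid X_t]\big|\le2\gamma\,\mathbb E\big[|Z_{t+1}-Z_t|\mid X_t\big].$$
Hence, if $|\xi|\le1$ and $\xi$ is determined by the path of $X$ up to time $u$ and by randomness independent of $X$,
$$\big|\mathbb E[\xi\,(Z_w-Z_u)]\big|\le2\gamma\Lambda(u,w).\tag{1}$$
The main step is to bound the total movement.

**Lemma 9** *With $\ell=\log(1+T/H^3)$, we have $\Lambda\le CH^{3/2}(1+\ell)(1+\gamma\Lambda)$.*

**Proof.** Let $\zeta=H^2/T$ and $q(D,\Delta)=\Delta^2/(|D|+|\Delta|+\zeta)$. For $0\le u<w\le n$ define
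$$\mathcal E(u,w)=\mathbb E\sum_y\sigma_{u-B,X_{u-B}}(y)\;q\big(Z_u-h_u(y),\,Z_w-Z_u\big).$$
We first claim that, for any times $0\le u_0<\dots<u_k\le n$,
$$\sum_i\mathcal E(u_i,u_{i+1})\le\Gamma:=(H+8B\ell)(1+4\gamma\Lambda).\tag{2}$$

Let $q_0(D,\Delta)$ equal $q(D,\Delta)$ when $|D|+|\Delta|\le1/H$, and zero otherwise. Then $q\le H\Delta^2+q_0$. By (1) with $\xi=Z_u$,
$$\mathbb E(Z_w-Z_u)^2\le\mathbb EZ_w^2-\mathbb EZ_u^2+4\gamma\Lambda(u,w).$$
This telescopes, so the terms $H\Delta^2$ contribute at most $H(1+4\gamma\Lambda)$ to (2).

Let $X'$ be an independent copy of $X$, and let $Z'_t=h_t(X'_t)$. By the second inequality of Lemma 8, the contribution of $q_0$ to $\mathcal E(u,w)$ is at most $4B\,\mathbb Eq_0(Z_u-Z_u',Z_w-Z_u)$.

Let $\Psi$ be the even convex function with $\Psi(0)=\Psi'(0)=0$ and
$$\Psi''(x)=\frac{\mathbf 1\{|x|\le1/H\}}{|x|+\zeta}.$$
On $[-1,1]$ we have $|\Psi'|\le\ell$ and $0\le\Psi\le\ell$. Taylor's formula gives
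$$\Psi(D+\Delta)-\Psi(D)\ge\Psi'(D)\Delta+\tfrac12q_0(D,\Delta).$$
Move first $Z$ and then $Z'$ from time $u$ to time $w$, and bound both linear terms by (1). This yields
$$\mathbb E\Psi(Z_w-Z'_w)-\mathbb E\Psi(Z_u-Z'_u)\ge\tfrac12\mathbb Eq_0(Z_u-Z'_u,Z_w-Z_u)-4\gamma\ell\Lambda(u,w).$$
After telescoping, the terms $q_0$ contribute at most $8B\ell(1+4\gamma\Lambda)$. This proves (2).

We now convert (2) into a bound on movement. Put $m_u=\mathbb E|Z_u-Z_{u-B}|$ and $M=\sum_{u=0}^nm_u$. The triangle inequality through $Z_{u-B}$ and the first inequality of Lemma 8 give
$$\mathbb E\sum_y\sigma_{u-B,X_{u-B}}(y)\,|Z_u-h_u(y)|\le2m_u .$$
Each $\sigma$ has mass between $1/2$ and $1$, so by Cauchy–Schwarz
$$\mathbb E|Z_w-Z_u|\le2\sqrt{\mathcal E(u,w)}\,\sqrt{2m_u+\mathbb E|Z_w-Z_u|+\zeta}.\tag{3}$$

We use (3) at two scales. First sum it with $w=u+B$ over $0\le u\le n-B$. Apply Cauchy–Schwarz, then apply (2) to each residue class modulo $B$. Since $\sum_{u<B}m_u\le B$ and $n\zeta\le H^2$,
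$$M\le B+2\sqrt{B\Gamma}\,\sqrt{3M+H^2}.$$
As $\Gamma\ge H$, this gives $M\le CB\Gamma$. Next sum (3) with $w=u+1$ over $0\le u<n$:
$$\Lambda\le2\sqrt\Gamma\,\sqrt{2M+\Lambda+H^2}.$$
Therefore $\Lambda\le C\sqrt B\,\Gamma$, as required. □

We can now prove Theorem 7.

**Proof.** We first show that
$$\|\mu_n-\nu_n\|_1\le C\gamma\Phi(T).\tag{4}$$
For $T\le H^3$ this is Lemma 3(a). For $T>H^3$, Lemma 9 gives $\gamma\Lambda\le b(1+\gamma\Lambda)$ with $b=C\gamma\Phi(T)$. If $b>1/2$, then (4) is trivial. Otherwise $\gamma\Lambda\le2b$. Since $\mu_ng=\mathbb EZ_0$ and $\nu_ng=\mathbb EZ_n$, inequality (1) gives $|\mu_ng-\nu_ng|\le4b$. Maximizing over $g$ proves (4).

Let $u=n-2B+1$. Parts (b) and (c) of Lemma 3 give
$$\|\nu_n-d_u\|_1\le L_u/64+3\gamma\sqrt{2B},\qquad\|d_u-d_n\|_1\le12\gamma\sqrt H .$$
Thus $L_n\le L_u/64+C\gamma\Phi(T)$. Since $L_u=0$ for $u\le0$, the theorem follows by induction on $n$. □

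**Forgetting the Past:** We now add Assumption 1 and prove Theorem 5.

**Proof.** In the multiplicative case, write
$$\mu_{t+j}-d_{t+j}=(\mu_t-d_t)P_t\cdots P_{t+j-1}+(d_tP_t\cdots P_{t+j-1}-d_{t+j}).$$
For $j\le\lceil\tau\rceil$, Assumption 1 and Theorem 7 give $L_{t+j}\le e^{-j/\tau}L_t+C\varepsilon H\Phi(\tau)$. Iterate this over blocks of length $\lceil\tau\rceil$.

In the additive case, let $v$ solve the equation in Assumption 2 for $\pi_t$ and $g$. The perturbation identity of Schweitzer [1968] reads $(d_{t+1}-d_t)g=d_{t+1}(P_{t+1}-P_t)v$, so $\|d_{t+1}-d_t\|_1\le\varepsilon H$. Hence $L_{t+1}\le e^{-1/\tau}L_t+\varepsilon H$. Finally, $1/(1-e^{-1/\tau})\le2\tau$. □

Theorem 6 follows from the regret decomposition of Even-Dar et al.

**Proof.** Write $Q_t=Q_{\pi_t,r_t}$. Lemma 7 of Even-Dar et al. [2004] states that
$$\eta_{r_t}(\pi)-\eta_{r_t}(\pi_t)=\mathbb E_{s\sim d_\pi}\sum_a\big(\pi(a|s)-\pi_t(a|s)\big)Q_t(s,a).$$
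The values $Q_t(s,\cdot)$ lie in an interval of length $H+1\le2H$. By the standard bound for exponential weights [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2], the sum over $t<T$ is at most $\log|A|/\beta+\beta H^2T/2$.

At time $t$, the comparator's expected reward is within $2e^{-t/\tau}$ of $\eta_{r_t}(\pi)$, and the agent's is within $L_t$ of $\eta_{r_t}(\pi_t)$. The agent's policies are multiplicatively $2\beta H$-slow. By Theorem 5,
$$R_T\le\frac{\log|A|}\beta+C\beta H^2\Phi(\tau)T+C\tau .$$
Substituting $\beta$ completes the proof. □

## 4 Lower Bounds

Our examples are nearly periodic chains, driven by policies that oscillate with the same period. We write $\langle x_t\rangle$ for the long-run average of a sequence. The averages below exist because, under Assumption 1, periodic policies drive $\mu_t$ to a periodic orbit.

**Theorem 10** *There are absolute constants $c,H_0$ such that the following holds for all $\tau\ge H\ge H_0$ and $\varepsilon>0$. In each case there is a two-action MDP satisfying Assumptions 1 and 2, together with*

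*(a) an additively $\varepsilon$-slow sequence with $\langle L_t\rangle\ge c\min\{1,\varepsilon H\tau\}$;*

*(b) a multiplicatively $\varepsilon$-slow sequence with $\langle L_t\rangle\ge c\min\{1,\varepsilon H\Phi(\tau)\}$.*

**Proof of (a).** Let $n=\lfloor c_0H\rfloor\ge4$ for a small constant $c_0$, and put $\omega=2\pi/n$ and $\delta=1/\tau$. The states are the residues $k$ modulo $n$. The action *reset* leads to $0$. The action *advance* leads to $k+1$, except that with probability $\delta$ it leads to $0$. Both assumptions hold, since every row puts mass at least $\delta$ on $0$, and $0$ is reached within $n$ steps.

Let $\alpha=\min\{\delta,\varepsilon/\omega\}$. At time $t$, reset with probability $x_t=\alpha(1+\cos\omega(t+1))/2$. This sequence is additively $\varepsilon$-slow. Put $y_t=\delta+(1-\delta)x_t\in[\delta,2\delta]$ and $g_t(k)=\cos\omega(k-t)$. Then
$$\mu_{t+1}g_{t+1}=(1-y_t)\,\mu_tg_t+y_t\cos\omega(t+1).$$
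Averaging gives $\langle y_t\,\mu_tg_t\rangle=(1-\delta)\alpha/4\ge\alpha/8$.

Stationarity of $d_t$ gives
$$y_t\,d_tg_t=\operatorname{Re}\big(e^{-i\omega t}F(y_t)\big),\qquad F(y)=\frac{y^2}{1-(1-y)e^{i\omega}}.$$
The denominator has modulus at least $\sin\omega$, so $|F'|\le C\delta n$ on $[\delta,2\delta]$. As $e^{-i\omega t}F(\delta)$ averages to zero, $|\langle y_t\,d_tg_t\rangle|\le C\delta n\alpha\le\alpha/16$ for small $c_0$. Subtracting, $2\delta\langle L_t\rangle\ge\alpha/16$. □

**Proof of (b).** *The MDP.* We use positive integers $n,J,K$ with $R:=n/J\ge R_0$, and put
$$\delta=\frac{C_1}{4^KnR^2}.$$
The absolute constant $C_1\ge1$ is chosen below, and $R_0$ is then taken sufficiently large. In particular $2Kn\delta\le1/2$. Let $m$ be the largest odd integer not exceeding $n/2$.

The actions are $\pm1$. Play consists of *trials*, each starting at a state $o$. A trial consists of at most $K$ *laps* of $n$ steps.

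- The *outcome* of a lap is the majority of its first $m$ actions. The other actions have no effect.
- After each of the first $K-1$ laps, the trial ends with probability $1/2$.
- If all $K$ outcomes are $+1$, the last lap is lengthened by $J$ steps. If all are $-1$, it is shortened by $J$ steps with probability $(1-\delta)^{2J}$.
- At every step, independently with probability $\delta$, the trial is interrupted and the next state is $o$.

The state records the progress of the trial, including the position $j\ge0$ within the lap. Under any policy, $o$ is reached in expected time at most $4n$. The assumptions therefore hold with horizon $4n$ and mixing time $1/\delta$.

*The policies.* Put $\omega=2\pi/n$ and
$$\alpha=\min\Big\{\frac{\varepsilon}{2\omega},\frac1{RK\sqrt n}\Big\},\qquad\kappa=K\alpha\sqrt n\le\frac1R .$$
At time $t$ and position $j$, choose an action with mean $-\alpha\sin\omega(t-j)$. Since $\alpha\le1/2$, this sequence is multiplicatively $\varepsilon$-slow.

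The *phase* $\phi=t-j\bmod n$ is constant during a trial. Let $\theta(\phi)$ be the mean outcome of a lap at phase $\phi$. The mean majority of $m$ independent signs of mean $b$ has derivative
$$m\binom{m-1}{(m-1)/2}\Big(\frac{1-b^2}4\Big)^{(m-1)/2}$$
in $b$, which is of order $\sqrt m$ for $mb^2\le1$. So $\theta$ has the sign of $-\sin\omega\phi$, and $K|\theta|$ is of order $\kappa|\sin\omega\phi|$.

*The phase balance.* A trial finishes uninterrupted and shifts the phase by $\pm J$ with probability $p(1\pm\theta)^K$, where $p=2\cdot4^{-K}(1-\delta)^{Kn+J}$. Its expected duration $D(\phi)$ lies in $[n/2,4n]$. The phase affects the duration only through the two exceptional outcomes. Hence $D(\phi)=D_0(1+O(\kappa))$, where $D_0$ is the value for $\alpha=0$.

Set $\lambda_\pm=p(1\pm\theta)^K/D$ and $\lambda_0=p/D_0$. Then $\lambda_0$ is of order $4^{-K}/n$, and
$$\lambda_\pm=\lambda_0(1+O(\kappa)),\qquad-(\lambda_+-\lambda_-)\sin\omega\phi\ge c\lambda_0\kappa\sin^2\omega\phi .\tag{5}$$
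These constants do not depend on $C_1$.

Let $\rho$ be the long-run distribution of the phase. Trials start at phase $\phi$ at rate $\rho(\phi)/D(\phi)$. An interruption at time $t$ sets the phase to $t+1$, which is uniform on average. The long-run average increment of $\cos k\omega\phi$ is zero. With $\psi=\omega J=2\pi/R$, this says for $k=1,2$ that
$$\delta\,\mathbb E_\rho\cos k\omega\phi=(\cos k\psi-1)\,\mathbb E_\rho\big[(\lambda_++\lambda_-)\cos k\omega\phi\big]-\sin k\psi\;\mathbb E_\rho\big[(\lambda_+-\lambda_-)\sin k\omega\phi\big].$$

For $k=2$, the right side is $O(\lambda_0/R^2)$ by (5). Choose $C_1$ so large that $|\mathbb E_\rho\cos2\omega\phi|\le1/2$. Then $\mathbb E_\rho\sin^2\omega\phi\ge1/4$. For $k=1$ we obtain
$$\big(\delta+2\lambda_0(1-\cos\psi)\big)\,\mathbb E_\rho\cos\omega\phi\ge c\lambda_0\kappa\psi-C\lambda_0\kappa\psi^2 .$$
The coefficient on the left is of order $\lambda_0\psi^2$. So $\mathbb E_\rho\cos\omega\phi\ge c\kappa R$ for large $R_0$.

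*The lag.* Let $g_t=\cos\omega(t-j)$, viewed as a function of the state. We have shown that $\langle\mu_tg_t\rangle\ge c\kappa R$. The stationary distribution $d$ of the uniform policy satisfies $\langle dg_t\rangle=0$. Each $P_t$ is $2\alpha$-close to that policy's matrix, so Lemma 3(c) gives $\|d_t-d\|_1\le C\alpha\sqrt n\le C\kappa$. For large $R_0$,
$$\langle L_t\rangle\ge c\kappa R-C\kappa\ge c'\min\{1,\varepsilon n^{3/2}RK\}$$
with an absolute constant $c'>0$.

*The parameters.* Let $n=\lfloor H/(16R_0^2)\rfloor$, which is at least $R_0$ if $H_0$ is large.

- If $\tau<4n^3$, take $K=1$ and $J=\lceil2n^{3/2}/\sqrt\tau\rceil$. Then $\frac14\sqrt{\tau/n}\le R\le\frac12\sqrt{\tau/n}$.
- Otherwise take $J=1$ and $K=\lfloor\log_4(\tau/n^3)\rfloor$.

In both cases $R\ge R_0$, $4n\le H$, $1/\delta\le\tau$ and $\sqrt n\,RK\ge c\Phi(\tau)$. □

The gap between the two conditions also appears in the regret of a standard algorithm. With two actions $a,b$, *per-state gradient ascent* [Zinkevich, 2003] maintains $x_t=\pi_t(b|s)$ at each state by
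$$x_0=\tfrac12,\qquad x_{t+1}=\operatorname{clip}_{[0,1]}(x_t+\beta G_t),\qquad G_t=Q_t(s,b)-Q_t(s,a).$$
For $H=1$ and $\beta=1/\sqrt T$, it meets both black-box requirements of Even-Dar et al. up to constant factors.

**Theorem 11** *For every $\tau\ge2$ there is an MDP with two states and two actions, satisfying Assumptions 1 and 2 with $H=1$, with the following property. For every $T\ge C\tau$ and every constant step size $\beta>0$, some reward sequence forces per-state gradient ascent to have $R_T\ge c\sqrt{\tau T}$. If also $\tau\ge C$ and $\beta=1/\sqrt T$, some sequence forces $R_T\ge c\min\{T,\tau\sqrt T\}$.*

On the same MDP, Theorem 6 gives multiplicative weights regret $O(\sqrt{T\log\tau}+\tau)$.

**Proof.** The states are $0,1$, the start is uniform, and $\delta=1/(2\tau)$. Action $b$ at state $0$ leads to a uniformly random state. Every other state-action pair switches state with probability $1-\delta$.

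The contraction coefficient is at most $1-2\delta\le e^{-1/\tau}$. The two switching probabilities of any policy sum to at least $3/2-\delta$, and $v(0)-v(1)$ equals $g(0)-g(1)$ divided by this sum. So $H=1$. At state $0$,
$$G_t=r_t(0,b)-r_t(0,a)+w_t\big(g(0)-g(1)\big)\quad\text{with }0\le w_t\le\tfrac13,$$
where $g$ is the expected one-step reward under $\pi_t$.

First give reward $1$ to every pair except $(0,b)$, which gets $0$. Then $|G_t|\le4/3$, so $x_t\ge1/4$ at state $0$ until time $3/(16\beta)$. The probabilities of being at state $0$ at two consecutive times sum to at least $3/4$. Comparing with the policy that always plays $a$,
$$R_T\ge c\min\{T,1/\beta\}.\tag{6}$$

Next let $r_t(0,b)=1/4$ at even times and $r_t(0,a)=1$ at odd times, with all other rewards zero. Always playing $a$ earns $1/2$ at each odd time. We have $G_t\in[1/4,1/3]$ at even times and $G_t\le-2/3$ at odd times. So after at most $3/\beta+2$ steps, $x_t=0$ at even times and $x_t=\bar x:=\min\{1,\beta/4\}$ at odd times.

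From then on the agent earns nothing at even times, and at most $\mu_t(0)$ at odd times. Between consecutive odd times it moves from $1$ to $0$ with probability $f=2\delta(1-\delta)$. It moves from $0$ to $1$ with probability $f+\kappa$, where $\kappa=\bar x(1-2\delta)^2/2\ge\bar x/8$. Along odd times, $\mu_t(0)$ therefore converges to
$$\frac f{2f+\kappa}\le\frac12-c\min\{1,\beta\tau\},$$
and its deviations from this limit sum to at most $1/\kappa$. Hence
$$R_T\ge cT\min\{1,\beta\tau\}-C(1+1/\beta).\tag{7}$$

Fix a large constant $C_2$ and let $T\ge C_2^2\tau$. The first claim follows from (6) when $\beta\le C_2/\sqrt{\tau T}$, and from (7) otherwise. The second follows from (7) with $\beta=1/\sqrt T$. □
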